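\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{asmp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\vpi}{{\bm{\pi}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\gap}{\mathsf{Gap}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Est}{\mathsf{Est}}
\newcommand{\blame}{\mathsf{blame}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\argmax}{arg\,max}
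\DeclareMathOperator*{\argmin}{arg\,min}

\title{From Best Responses to Equilibria: When Single-agent \\ Assumptions Suffice for Model-free Multi-agent RL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Once its opponents are frozen, a player in a Markov game faces a single-agent reinforcement learning (RL) problem. Suppose that each such problem satisfies the standard conditions for sample-efficient RL with general function approximation. Can the players then learn an equilibrium? Existing guarantees either bound a complexity measure across all joint policies, pay for a model of the entire game, or deliver only a restricted equilibrium. We answer the question, and the answer depends on whether the game is zero-sum. For two-player zero-sum games, we give a model-free algorithm with value-incentivized exploration, in which each player approximates only its own value functions. It finds a Markov Nash equilibrium with polynomially many episodes, at the optimal rate $\widetilde O(\varepsilon^{-2})$. For general-sum games under the same assumptions, we prove that every algorithm needs $2^{\Omega(\sqrt H)}$ episodes, where $H$ is the horizon, to find even a history-dependent coarse correlated equilibrium. This holds with two players, two actions and constant accuracy. A lower bound of $2^{\Omega(\sqrt N)}$ also holds for $N$ players who each make a single binary decision, so independent general function approximation does not by itself break the curse of multi-agency.
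\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Single-agent reinforcement learning (RL) with general function approximation has a mature statistical theory. If the value class is closed under Bellman backups, and a structural measure such as the Bellman eluder dimension or coverability is small, then polynomially many episodes suffice \citep{jin2021bellman,xie2023role}. Multi-agent RL (MARL) appears to be built from such problems, because an equilibrium is a profile in which every player has solved the Markov decision process (MDP) induced by the others. One would like the single-agent theory to carry over with no new structural assumption.

\citet{yang2025incentivize} recently proposed \textsf{VMG}, which explores a Markov game by biasing a model estimate toward large best-response values. It needs no bonus function, so it can be stated for any function class, but its analysis for Markov games assumes a linear mixture model of the joint dynamics. They ask for a model-free counterpart, and for guarantees under general and independent function approximation that would tame the curse of multi-agency.

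These requests run into a basic obstacle. Model-free analyses bound the number of times that the learner can be surprised, and to do so they need a complexity measure that stays small \emph{while the opponents change}. The learnability of each induced MDP provides no such bound. \citet{wang2023breaking} showed that conditions on the induced MDPs alone yield a \emph{restricted} equilibrium, namely a random mixture of whole policies against which no member of a given policy class gains. An unrestricted opponent can infer from the trajectory which policy was drawn and exploit it, so this is weaker than a Nash equilibrium (NE) or a coarse correlated equilibrium (CCE). We study the question that remains:
\begin{center}
\emph{If every player's best-response problem is learnable with general function approximation, \\ is an equilibrium of the Markov game learnable as well?}
\end{center}

\subsection{Contribution}

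Each player has its own value class and policy class. We assume Bellman completeness, a single-agent complexity at most $d$ against each frozen opponent, and policy classes rich enough to express best responses and an equilibrium. Nothing relates the exploration problems induced by different opponents. Under these assumptions we prove the following.
\begin{itemize}
\item For two-player zero-sum Markov games the answer is yes (Theorem~\ref{thm:zs}). A model-free, value-incentivized algorithm finds a Markov $\varepsilon$-NE with $\widetilde O(dH^8\iota^2/\varepsilon^2)$ episodes, where $H$ is the horizon and $\iota$ is the logarithm of the class sizes. The bound does not otherwise depend on the numbers of states and actions. The main step is a reduction that turns $2H$ restricted equilibria into one unrestricted Markov equilibrium.
\item For general-sum Markov games the answer is no, already for two players (Theorem~\ref{thm:gs}(a)). Finding a $1/8$-CCE takes $2^{\Omega(\sqrt H)}$ episodes, although $d$ and $\iota$ are polynomial in $H$. The bound is information-theoretic. It covers centralized learners and arbitrary correlated, history-dependent outputs.
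\item The lower bound persists when each of $N$ players makes one binary decision, so that $d$ is an absolute constant (Theorem~\ref{thm:gs}(b)). Every induced MDP is then a two-armed contextual bandit, yet a $1/(4N)$-CCE takes $2^{\Omega(\sqrt N)}$ episodes.
\end{itemize}
Our results concern sample complexity. Like other algorithms at this level of generality, ours searches over the function classes and need not run in polynomial time.

\subsection{Related work}

\paragraph{Value-incentivized exploration.} Biasing an estimate by its value goes back to \citet{kumar1982new}. \citet{liu2023maximize} developed this idea for MDPs and zero-sum games with general function approximation, and \citet{yang2025incentivize} extended it to model-based general-sum games. Our evaluation subroutine belongs to this family.

\paragraph{Zero-sum games with general function approximation.} \citet{jin2022power}, \citet{huang2022towards}, \citet{xiong2022self} and \citet{liu2023maximize} use eluder-type or decoupling coefficients along sequences in which both players' policies vary. Such coefficients can be exponential in $H$ when our $d$ is constant (Section~\ref{sec:setting}). Their completeness conditions differ from ours, so neither set of assumptions contains the other.

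\paragraph{Independent function approximation.} The curse of multi-agency has been broken for tabular games \citep{song2022when,jin2021v,daskalakis2023complexity} and for independent linear classes \citep{cui2023breaking,wang2023breaking,dai2024refined,gai2026taming}. In both cases one potential function measures progress against all opponents at once. Closest to our work is the \textsf{DOPMD} algorithm of \citet{wang2023breaking}; see also \citet{zhan2023decentralized}. It combines exponential weights with the evaluation of all policies against a frozen opponent, and finds a restricted CCE at rate $\widetilde O(\varepsilon^{-4})$. Our first two assumptions and our inner loop follow that work.

\paragraph{Comparisons with single-agent RL.} \citet{foster2023complexity} bound a multi-agent decision-estimation coefficient by its single-agent counterparts, and \citet{huang2024model} give a related comparison for mean-field games. The resulting sample bounds scale with the log-size of a class of complete game models, which can be exponentially larger than that of the value classes. Offline, coverage of unilateral deviations is known to be the relevant condition \citep{cui2022when,zhang2023offline}. Our results show how far such reductions extend to online model-free learning.

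\paragraph{Lower bounds.} \citet{foster2023hardness} prove hardness for sparse CCEs and independent no-regret learning, whereas we restrict neither the output nor the learner. \citet{hazan2016computational} show that best-response oracles do not suffice to solve large zero-sum games efficiently. Our assumptions give more, since they allow a player to evaluate all of its policies, and Theorem~\ref{thm:zs} shows that this removes the obstacle in the zero-sum case.

\subsection{Paper organization and notation}

Section~\ref{sec:zs} introduces the setting and treats zero-sum games. Section~\ref{sec:gs} gives the lower bound for general-sum games, and Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\mathrm{conv}$ for the convex hull and $\ind{\cdot}$ for an indicator. Subscripts such as $\mu_{<h}$ and $\mu_{\ge h}$ select parts of a sequence. The notation $\widetilde O$ hides factors that are polylogarithmic in the displayed parameters.

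\section{Two-Player Zero-Sum Markov Games}\label{sec:zs}

We state the setting for $N$ players, since Section~\ref{sec:gs} uses the same assumptions.

\subsection{Problem setting}\label{sec:setting}

\paragraph{Markov game.} A game has a finite state space $\gS$, finite action spaces $\gA_1,\dots,\gA_N$, a horizon $H$, a fixed initial state $s_1$, transition kernels $\PP_h(\cdot|s,\bm a)$ and rewards $r_h^n(s,\bm a)\in[0,1]$. It is \emph{two-player zero-sum} if $N=2$ and $r_h^1+r_h^2=1$. The players learn by playing episodes from $s_1$.

A Markov policy of player $n$ is a sequence of maps $\pi_h^n:\gS\to\Delta(\gA_n)$. For a product $\vpi=(\pi^n,\vpi^{-n})$ of Markov policies, $V_{h,n}^{\vpi}(s)$ is the expected reward of player $n$ from state $s$ at step $h$ onward. The \emph{marginal} Q-function $Q_{h,n}^{\vpi}(s,a)$ is the same quantity when player $n$ first plays $a\in\gA_n$. The best-response value is $V_{h,n}^{\star,\vpi^{-n}}(s)=\max_{\pi^n}V_{h,n}^{\pi^n,\vpi^{-n}}(s)$, where the maximum is over all policies. We omit $h$ and $s$ at the initial state. As in \citet{yang2025incentivize}, let
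\begin{equation}\label{eq:gap}
\gap(\vpi)=\frac1N\sum_{n=1}^N\Big(V_n^{\star,\vpi^{-n}}-V_n^{\vpi}\Big).
\end{equation}
A product policy with $\gap(\vpi)\le\varepsilon$ is an $\varepsilon$-NE.

\paragraph{Independent function approximation.} Player $n$ knows a finite class $\Pi^n=\prod_h\Pi_h^n$ of Markov policies and a finite value class $\gF^n=\prod_h\gF_h^n$. The elements of $\gF_h^n$ map $\gS\times\gA_n$ to $[0,H-h+1]$, and $\gF_{H+1}^n=\{0\}$. We put $\Pi=\prod_n\Pi^n$ and $\kappa=\max_{n,h}|\gF_h^n||\Pi_h^n|$. The \emph{step-wise mixtures} $\overline\Pi^n=\prod_h\mathrm{conv}(\Pi_h^n)$ are again Markov policies, and we put $\overline\Pi=\prod_n\overline\Pi^n$. Writing $f(s,\pi^n_h)=\E_{a\sim\pi^n_h(\cdot|s)}f(s,a)$, define
\[
(\gT_{h,n}^{\vpi}f)(s,a)=\E_{\bm a^{-n}\sim\vpi_h^{-n}(\cdot|s),\ s'\sim\PP_h(\cdot|s,a,\bm a^{-n})}\big[r_h^n(s,a,\bm a^{-n})+f(s',\pi_{h+1}^n)\big].
\]

\begin{asmp}[Bellman completeness]\label{asmp:complete}
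For all $n$, $h$, $\vpi\in\Pi$ and $f\in\gF_{h+1}^n$, we have $\gT_{h,n}^{\vpi}f\in\gF_h^n$.
\end{asmp}

\begin{asmp}[single-agent complexity]\label{asmp:sec}
There is a known $d\ge1$ with the following property. Fix $n$, $h$, $M$ and one opponent profile $\vpi^{-n}\in\Pi^{-n}$. For $t\in[M]$, let $\vpi_t=(\pi_t,\vpi^{-n})$ with $\pi_t\in\Pi^n$, and let $g_t=f_{t,h}-\gT_{h,n}^{\vpi_t}f_{t,h+1}$ with $f_t\in\gF^n$. Then
\begin{equation}\label{eq:sec}
\sum_{t=1}^M\frac{\big(\E^{\vpi_t}[g_t(s_h,a_h^n)]\big)^2}{H^2+\sum_{i<t}\E^{\vpi_i}[g_t(s_h,a_h^n)^2]}\le d\log(eM).
\end{equation}
\end{asmp}

This bounds the sequential extrapolation coefficient of \citet{xie2023role} for policy evaluation in the induced MDP. Up to logarithmic factors, that coefficient is bounded both by coverability and by the Bellman eluder dimension.

\begin{asmp}[expressive policies]\label{asmp:rich}
For some $\eta\ge0$, the following hold.
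\begin{enumerate}
\item[(i)] For each $n$ and each $\vpi^{-n}\in\overline\Pi^{-n}$, some $\pi^n\in\Pi^n$ satisfies $V_n^{\pi^n,\vpi^{-n}}\ge V_n^{\star,\vpi^{-n}}-\eta$.
\item[(ii)] Some $\vpi\in\overline\Pi$ satisfies $V_{h,n}^{\vpi}(s)\ge V_{h,n}^{\star,\vpi^{-n}}(s)-\eta$ for all $n$, $h$ and $s$.
\end{enumerate}
\end{asmp}

\paragraph{Single-agent versus joint complexity.} The opponents stay fixed throughout \eqref{eq:sec}, and this can make an exponential difference. Let two players announce one bit per step. The state stores their common string while they agree, and becomes absorbing at the first mismatch. Player 1 is paid at step $H$ if the state equals an unknown string. With constant actions as policies and indicators of single state-action pairs as values (shifted for player 2), at most two states per step are reachable against a fixed opponent, so $d=O(1)$. Joint policies reach $2^{H-1}$ strings, and the same indicators distinguish all of them.

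\subsection{Algorithm development}\label{sec:alg}

The algorithm has three parts: an evaluation routine for one player, a cheap randomized version of that routine, and an outer loop that builds the output one step at a time.

\paragraph{Value-incentivized evaluation.} Fix a player $n$ and an opponent profile. Let $(s_{i,h},a_{i,h},r_{i,h})$ be the state, own action and own reward at step $h$ of episode $i$. For $f\in\gF^n$ and $\pi\in\Pi^n$, define
\begin{align}
\ell_{t,h}(u,f_{h+1},\pi)&=\sum_{i<t}\big(u(s_{i,h},a_{i,h})-r_{i,h}-f_{h+1}(s_{i,h+1},\pi_{h+1})\big)^2,\notag\\
\gL_t(f,\pi)&=\sum_{h=1}^H\Big[\ell_{t,h}(f_h,f_{h+1},\pi)-\min_{u\in\gF_h^n}\ell_{t,h}(u,f_{h+1},\pi)\Big].\label{eq:loss}
\end{align}
Algorithm~\ref{alg:eval} biases this fit once toward high values and once toward low values, then plays the policy on which the two differ most. It is a version of the all-policy evaluation of \citet{wang2023breaking} in which regularization replaces the confidence sets.

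\begin{algorithm}[t]
\caption{Value-incentivized evaluation $\Eval(n,\vpi^{-n},M)$}\label{alg:eval}
\begin{algorithmic}[1]
\STATE \textbf{Parameter:} $\alpha=5H\sqrt{M\iota_0/(d\log(eM))}$, with $\iota_0$ as in \eqref{eq:params}.
\FOR{$t=1,\dots,M$}
\STATE For $\pi\in\Pi^n$, let
\[
U_t(\pi)=\max_{f\in\gF^n}\Big\{f_1(s_1,\pi_1)-\frac{\gL_t(f,\pi)}{\alpha}\Big\},\qquad
D_t(\pi)=\min_{f\in\gF^n}\Big\{f_1(s_1,\pi_1)+\frac{\gL_t(f,\pi)}{\alpha}\Big\}.
\]
\STATE Choose $\pi^{(t)}\in\argmax_\pi\{U_t(\pi)-D_t(\pi)\}$, and let $W_t$ be the maximum.
\STATE Play one episode with $(\pi^{(t)},\vpi^{-n})$.
\ENDFOR
\RETURN the function $U_{\tau}$ clipped to $[0,H]$, where $\tau\in\argmin_tW_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Multilevel estimates.} Exponential weights needs about $\varepsilon^{-2}$ rounds, so an accurate evaluation in each round would cost $\varepsilon^{-4}$ episodes. It is enough, however, that each estimate has small bias and bounded variance. Randomized multilevel Monte Carlo \citep{rhee2015unbiased,asi2021stochastic} provides this at logarithmic expected cost. For an integer $J\ge1$, set
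\begin{equation}\label{eq:params}
\iota_0=\log(8^JH\kappa^2),\qquad \sigma=10H^2\sqrt{d(J+1)\iota_0}.
\end{equation}
The routine $\Est(n,\vpi^{-n})$ draws $l\in[J]$ with probability $2^{-l}$, and returns the zero function with the remaining probability. Given $l$, it computes $U^{(i)}=\Eval(n,\vpi^{-n},2^i)$ for $i\in\{l-1,l\}$, except that $U^{(0)}=0$. It then returns
\begin{equation}\label{eq:est}
\widehat u(\pi)=2^l\,\mathrm{clip}_{l}\big(U^{(l)}(\pi)-U^{(l-1)}(\pi)\big),\qquad\pi\in\Pi^n,
\end{equation}
where $\mathrm{clip}_l$ is the projection onto $[-3\sigma2^{-l/2},3\sigma2^{-l/2}]$.

\paragraph{Sequential commitment.} Write $\mu$ for the policies of player $n$ and $\nu$ for those of its opponent $n'$. A mixture of whole policies is exploitable because its early actions reveal its later ones. Algorithm~\ref{alg:commit} therefore solves the restricted game, keeps only the first step of the solution, and solves again for the remaining steps. The order of computation resembles forward training \citep{ross2010efficient} and subgame re-solving \citep{burch2014solving}. Here it works because the opponent's class contains a minimax continuation from every state. Any mixture that is safe in the restricted game must therefore have a first step that preserves the value.

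\begin{algorithm}[t]
\caption{Sequential commitment for player $n$ against player $n'$}\label{alg:commit}
\begin{algorithmic}[1]
\STATE \textbf{Input:} number of levels $J$, number of rounds $T$, step size $\gamma$.
\FOR{phase $h=1,\dots,H$}
\STATE Let $p_1$ be uniform on $\Pi^n_{\ge h}=\prod_{i\ge h}\Pi_i^n$, and let $q_1$ be uniform on $\Pi^{n'}$.
\FOR{$t=1,\dots,T$}
\STATE Independently draw $\mu_i\sim\lambda_i$ for each $i<h$, $\mu_{\ge h}\sim p_t$ and $\nu\sim q_t$.
\STATE Compute $\widehat u=\Est(n,\nu)$ and $\widehat w=\Est(n',\mu)$.
\STATE Set $p_{t+1}(\mu')\propto p_t(\mu')\exp\big(\gamma\widehat u(\mu_{<h},\mu')\big)$ and $q_{t+1}(\nu')\propto q_t(\nu')\exp\big(\gamma\widehat w(\nu')\big)$.
\ENDFOR
\STATE Let $\lambda_h\in\Delta(\Pi_h^n)$ be the step-$h$ marginal of $\bar p=\frac1T\sum_tp_t$. Commit to $\widehat\mu_h=\E_{\mu_h\sim\lambda_h}[\mu_h]$.
\ENDFOR
\RETURN the Markov policy $\widehat\mu=(\widehat\mu_1,\dots,\widehat\mu_H)$.
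\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantee}

\begin{thm}\label{thm:zs}
Consider a two-player zero-sum Markov game that satisfies Assumptions~\ref{asmp:complete}--\ref{asmp:rich}, and let $\varepsilon,\delta\in(0,1)$. Let $J$ be the least positive integer with $32J\sigma2^{-J/2}\le\varepsilon/H$, and set
\[
T=\big\lceil2^J\log(16H\kappa^H/\delta)\big\rceil,\qquad\gamma=2^{-J/2}/(3\sigma).
\]
Run Algorithm~\ref{alg:commit} once for each player, and let $\widehat\vpi$ be the product of the two outputs. With probability at least $1-\delta$,
\[
\gap(\widehat\vpi)\le\varepsilon+2(H+1)\eta,
\]
and the number of episodes is $\widetilde O\big(dH^8\iota^2/\varepsilon^2\big)$, where $\iota=\log(2\kappa/\delta)$.
\end{thm}

The proof is in Appendix~\ref{app:zs}. The output is Markov, and the gap is measured against all deviations. The exponent of $\varepsilon$ cannot be improved, even for a two-armed bandit. We have not optimized the exponent of $H$. Each player uses only the states, its own actions and its own rewards.

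\paragraph{Restricted equilibria.} The regret analysis of the inner loop (Lemma~\ref{lm:regret}) does not use the zero-sum property. With one learner for each of $N$ players, it gives a restricted CCE at rate $\widetilde O(\varepsilon^{-2})$, improving the $\widetilde O(\varepsilon^{-4})$ rate of \citet{wang2023breaking}. With a single learner, it gives an $(\varepsilon+\eta)$-best response to any step-wise mixture. Both tasks are therefore easy in the games of the next section.

\section{Multi-player General-sum Markov Games}\label{sec:gs}

\subsection{Problem setting}

A \emph{joint policy} is now any distribution over profiles of deterministic, history-dependent policies. A deviating player replaces its own component by a policy that is independent of the draw, and the others keep theirs. A joint policy is an \emph{$\varepsilon$-CCE} if the gap \eqref{eq:gap} is at most $\varepsilon$. Markov CCEs, correlated equilibria and NEs are all special cases.

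The learner knows the family that contains the game, controls all players and observes everything. It may be randomized and computationally unbounded.

\subsection{Construction of the hard instances}\label{sec:construction}

We hide a secret string at each node of a tree. The secret of a node is revealed only to players who have learned the secrets on one branch below it, as in recursive Fourier sampling \citep{bernstein1997quantum}. Learning the secret of the root then requires exponentially many others. Until it is learned, every episode penalizes a player who could have avoided the penalty, so play is never in equilibrium. The difficulty is to make the value functions simple although the game is not. We achieve this with a second pass through the tree, which cancels the effect of all secrets except those on one path.

\paragraph{The common structure.} Fix $m\ge3$, let $L=2m+4$, and let $\zero$ be the all-zero string of length $L$. An \emph{address} of level $j\in[m]$ is a sequence of $j-1$ strings in $\{0,1\}^L$. The empty address is the \emph{root}. A game is specified by a table $R$ that assigns a nonzero \emph{secret} $R(v)\in\{0,1\}^L$ to each address $v$.

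An episode consists of $2m$ \emph{sessions} and one payment step. Each session produces a \emph{record} $x$, which determines a \emph{proposal} $\hat x\in\{0,1\}^L$.
\begin{itemize}
\item \emph{Descent.} Let $v_1$ be the root. For $j=1,\dots,m$, a session at $v_j$ produces $x_j$. The \emph{key} is $z_j=\hat x_j$ if $\hat x_j=R(v_j)$, and $z_j=\zero$ otherwise. The next address is $v_{j+1}=(v_j,z_j)$.
\item \emph{Ascent.} The \emph{verdict} $b$ is either a payoff vector or the symbol $\bot$, and it starts at $\bot$. For $j=m,\dots,1$, a second session at $v_j$ produces $y_j$. With $w=R(v_j)$, exactly one of the following rules applies, after which $x_j$, $y_j$ and $z_j$ are erased:
\begin{center}
\begin{tabular}{lll}
(R1) & $z_j=\hat y_j=w$: & keep $b$;\\
(R2) & $z_j\ne\zero$ and (R1) does not apply: & $b\leftarrow A_j(z_j,y_j,w)$;\\
(R3) & $z_j=\zero$ and $\hat y_j=w$: & $b\leftarrow B_j(x_j,w)$;\\
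(R4) & $z_j=\zero$ and $\hat y_j\ne w$: & $b\leftarrow C_j(x_j,w)$ if $b=\bot$, and otherwise keep $b$.
\end{tabular}
\end{center}
\item \emph{Payment.} The last step pays $b$. All other rewards are zero.
\end{itemize}
Keys and verdicts are updated by the transition that ends the session. A state consists of the step, the records and keys not yet erased, the partial record of the current session, and the verdict. The state space contains every such tuple in which each key is $\zero$ or its proposal, and the verdict is $\bot$ or a value of $A_j$, $B_j$ or $C_j$ for an erased level $j$. It is therefore the same for all tables $R$. It remains to specify the sessions and the payoff vectors.

\paragraph{Family (a): two players.} A session has $L$ steps, and both players announce a bit at each step. The record stores their announcements up to and including the first disagreement. Later actions in the session are ignored. The proposal is the common string if they never disagree, and $\zero$ otherwise.

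If a record $x$ has no disagreement, let $\blame(x,w)=(0,0)$. If it has one at position $k$, then $\blame(x,w)$ pays $0$ to the player whose bit differs from $w_k$, and $1$ to the other. Settling a dispute at a single position is familiar from refereed games \citep{feige1997making}. We set
\[
A_j(z,y,w)=\blame(y,w),\qquad B_j(x,w)=C_j(x,w)=\blame(x,w).
\]
The verdict $\bot$ pays $1$ to both players. There is one exception to (R1)--(R4): at the root, $\hat y_1=w$ resets $b$ to $\bot$. The horizon is $H=2mL+1$.

\paragraph{Family (b): one decision per player.} Each level has its own $L$ \emph{writers} and $L$ \emph{voters}. In the descent, the writers simultaneously announce one bit each. In the ascent, the voters announce one bit each, in turn. The announced string is both the record and the proposal, and all other actions are ignored. Every payoff, including those of $\bot$, equals $1/2$, with the following exceptions for the players of level $j$.
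\begin{itemize}
\item $C_j(x,w)$ pays $0$ to each writer $k$ with $x_k\ne w_k$.
\item $B_j(x,w)$ does the same, and also pays $1$ to each voter.
\item If $z=w$, then $A_j(z,y,w)$ pays $0$ to the last voter $k$ with $y_k\ne z_k$. If $z\ne w$, it pays $0$ to each voter $k$ with $y_k=z_k$.
\end{itemize}
The case $z\ne w$ never occurs in play from $s_1$, but it shapes the greedy policies of the value class. Here $N=2mL$ and $H=m(L+1)+1$.

\subsection{Theoretical guarantee}

\begin{thm}\label{thm:gs}
For every $m\ge3$ and $\eta\in(0,1)$, each of the two families has deterministic transitions, known rewards with total in $[0,1]$, two actions per player, $H=\Theta(m^2)$ and $\log|\gS|=O(m^2)$. Each admits classes $\Pi$ and $\gF$ with $\log\kappa\le\poly(m,1/\eta)$ for which all of its games satisfy Assumptions~\ref{asmp:complete}--\ref{asmp:rich}, where
\begin{enumerate}
\item[(a)] in family (a), $N=2$ and $d\le\poly(m,1/\eta)$;
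\item[(b)] in family (b), $N=\Theta(m^2)$ and $d=10$, and for every $f\in\mathrm{conv}(\gF_h^n)$ some $\pi_h^n\in\Pi_h^n$ satisfies $f(s,\pi_h^n)\ge\max_af(s,a)-\eta$ at all states.
\end{enumerate}
For either family and any learner that plays at most $2^{m-2}$ episodes, there is a game in the family on which the learner outputs a $\frac1{4N}$-CCE with probability at most $1/15$.
\end{thm}

The proof is in Appendix~\ref{app:gs}. Since $\eta$ may be any inverse polynomial in $m$, no general-sum analogue of Theorem~\ref{thm:zs} can have sample complexity polynomial in $N$, $H$, $d$, $\iota$, $\max_n|\gA_n|$, $\log|\gS|$ and $1/\varepsilon$.

Part (a) shows that the boundary lies between zero-sum and general-sum payoffs, already for two players. Part (b) shows that two natural strengthenings of the assumptions do not help. Its policy class is approximately greedy for the entire convex hull of the value class, and each player faces a two-armed contextual bandit against \emph{every} Markov opponent. Positive results for general-sum games must therefore use further structure, such as a feature map shared across opponents or a small class of complete models.

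\section{Conclusion}\label{sec:conclusion}

Single-agent assumptions suffice for model-free learning of Markov Nash equilibria in two-player zero-sum games, at the optimal rate in the accuracy and with value-incentivized exploration. In general-sum games, the same assumptions leave even coarse correlated equilibria out of reach. It remains open whether the zero-sum algorithm can be made oracle-efficient, what its optimal dependence on the horizon is, and whether the lower bound can be raised to $2^{\Omega(H)}$ for two players with two actions.

\appendix

\section{Proofs of Main Theorems}\label{app:proofs}

\subsection{Auxiliary lemmas}

We write $\E_t$ for the expectation given everything before round $t$. We repeatedly use $e^x\le1+x+x^2$ for $|x|\le1$.

\begin{lm}[Ville's inequality]\label{lm:ville}
Let $X_1,X_2,\dots$ be bounded and adapted. With probability at least $1-\delta$, for all $t$,
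\[
\sum_{i\le t}X_i\le\sum_{i\le t}\log\E_i[e^{X_i}]+\log(1/\delta).
\]
\end{lm}

\begin{lm}[Lemmas 10 and 11 in \citet{abbasi2011improved}]\label{lm:potential}
Let $x_1,\dots,x_M\in\R^D$ have norm at most $B$, and let $\Lambda_t=\lambda I+\sum_{i<t}x_ix_i^\top$ with $\lambda>0$. Then $\sum_t\min\{1,x_t^\top\Lambda_t^{-1}x_t\}\le2D\log\big(1+MB^2/(D\lambda)\big)$.
\end{lm}

\begin{lm}\label{lm:dimension}
Suppose that Assumption~\ref{asmp:complete} holds. Suppose also that, for all $n$, $h$ and $\vpi^{-n}\in\Pi^{-n}$, the functions in $\gF_h^n$ span a space of dimension at most $D$ when restricted to the pairs $(s_h,a_h^n)$ reachable by $\Pi^n$ against $\vpi^{-n}$. Then Assumption~\ref{asmp:sec} holds with $d=2D\log(2eD)$.
\end{lm}

\begin{proof}
Each $g_t$ is a difference of two elements of $\gF_h^n$, so $|g_t|\le H$. Among the restrictions of $g_1,\dots,g_M$, choose a basis of their span with maximal absolute determinant, and pad it with zeros to obtain $e_1,\dots,e_D$. By Cramer's rule, $g_t=\sum_k\theta_{t,k}e_k$ with $|\theta_{t,k}|\le1$. Put $x_t=(\E^{\vpi_t}[e_k]/H)_{k\le D}$ and $\lambda=1/D$, so that $\|x_t\|^2\le D$.

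By Jensen's inequality, the $t$-th denominator in \eqref{eq:sec} is at least $H^2\theta_t^\top\Lambda_t\theta_t$. The numerator is $H^2\langle x_t,\theta_t\rangle^2\le H^2$. By the Cauchy--Schwarz inequality, the ratio is at most $\min\{1,x_t^\top\Lambda_t^{-1}x_t\}$. Lemma~\ref{lm:potential} bounds the sum by $2D\log(1+MD)\le2D\log(2eD)\log(eM)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zs}}\label{app:zs}

We use three lemmas, which are proved after the main argument. All three hold under Assumptions~\ref{asmp:complete} and~\ref{asmp:sec}.

\begin{lm}\label{lm:eval}
Let $\vpi^{-n}\in\Pi^{-n}$ and $M\le2^J$. With probability at least $1-8^{-J}$, the output $U$ of $\Eval(n,\vpi^{-n},M)$ satisfies $|U(\pi)-V_n^{\pi,\vpi^{-n}}|\le\sigma/\sqrt M$ for all $\pi\in\Pi^n$.
\end{lm}

\begin{lm}\label{lm:est}
For $\vpi^{-n}\in\Pi^{-n}$ and $\pi\in\Pi^n$, the output $\widehat u$ of $\Est(n,\vpi^{-n})$ satisfies
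\[
\big|\E[\widehat u(\pi)]-V_n^{\pi,\vpi^{-n}}\big|\le2\sigma2^{-J/2},\qquad\E[\widehat u(\pi)^2]\le9J\sigma^2,\qquad|\widehat u(\pi)|\le1/\gamma.
\]
A call uses at most $2^{J+1}$ episodes, and at most $2J$ in expectation.
\end{lm}

\begin{lm}\label{lm:regret}
Fix a phase of Algorithm~\ref{alg:commit} and one of its two learners. Write $p_t$ for its iterates, and $u_t(x)$ for the expected payoff of its pure strategy $x$ given the committed steps and the other learner's round-$t$ distribution. With probability at least $1-\delta/(8H)$,
\[
\max_x\frac1T\sum_{t=1}^T\big(u_t(x)-\langle p_t,u_t\rangle\big)\le16J\sigma2^{-J/2}\le\frac{\varepsilon}{2H}.
\]
\end{lm}

The two runs contain $4H$ learners in total, so Lemma~\ref{lm:regret} holds for all of them with probability at least $1-\delta/2$. We work on this event and consider the run for player 1. Write $V_h^{\mu,\nu}$ for the value function of player 1, and $V(\mu,\nu)=V_1^{\mu,\nu}(s_1)$. The value is affine in each single-step policy. Hence replacing a step-wise mixture by independent draws from its components leaves the value unchanged.

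\paragraph{Step 1: each phase solves a restricted game.} In phase $h$, the two learners play the constant-sum matrix game
\[
u(\mu',\nu)=V\big((\widehat\mu_{<h},\mu'),\nu\big),\qquad\mu'\in\Pi^1_{\ge h},\quad\nu\in\Pi^2,
\]
extended bilinearly to distributions. Let $\bar q=\frac1T\sum_tq_t$. As in \citet{freund1999adaptive}, the two regret bounds give
\begin{equation}\label{eq:maximin}
\min_{\nu\in\Pi^2}u(\bar p,\nu)\ge\frac1T\sum_tu(p_t,q_t)-\frac{\varepsilon}{2H}\ge\max_pu(p,\bar q)-\frac\varepsilon H\ge\max_p\min_{\nu\in\Pi^2}u(p,\nu)-\frac\varepsilon H.
\end{equation}

\paragraph{Step 2: a commitment nearly preserves the value.} Let $(\mu^\star,\nu^\star)$ be the profile in Assumption~\ref{asmp:rich}(ii), and let $Z_h=V_h^{\mu^\star,\nu^\star}$, with $Z_{H+1}=0$. Because the game is zero-sum, all $\mu$, $\nu$, $h$ and $s$ satisfy
\begin{equation}\label{eq:saddle}
V_h^{\mu,\nu^\star}(s)-\eta\le Z_h(s)\le V_h^{\mu^\star,\nu}(s)+\eta.
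\end{equation}
Define
\[
\Phi_h=\min_{\nu\in\Pi^2}V\big((\widehat\mu_{\le h},\mu^\star_{>h}),\nu\big),\qquad h=0,\dots,H.
\]
By \eqref{eq:saddle}, $\Phi_0\ge Z_1(s_1)-\eta$. The suffix $\mu^\star_{\ge h}$ is equivalent to a distribution on $\Pi^1_{\ge h}$, so the right side of \eqref{eq:maximin} is at least $\Phi_{h-1}-\varepsilon/H$.

Now fix $\nu\in\Pi^2$. The policy $(\nu_{\le h},\nu^\star_{>h})$ is equivalent to a distribution on $\Pi^2$, because $\Pi^2$ is a product over steps. Therefore
\begin{align*}
\Phi_{h-1}-\frac\varepsilon H
&\le u\big(\bar p,(\nu_{\le h},\nu^\star_{>h})\big)\\
&\le\E_{\mu'\sim\bar p}\,\E^{(\widehat\mu_{<h},\mu'_h),\nu}\Big[\sum_{i\le h}r_i^1+Z_{h+1}(s_{h+1})\Big]+\eta\\
&=\E^{\widehat\mu_{\le h},\nu}\Big[\sum_{i\le h}r_i^1+Z_{h+1}(s_{h+1})\Big]+\eta\\
&\le V\big((\widehat\mu_{\le h},\mu^\star_{>h}),\nu\big)+2\eta.
\end{align*}
The second line applies the left inequality of \eqref{eq:saddle} to each $\mu'$, which removes all dependence on $\mu'_{>h}$. The third line then uses the definition of $\widehat\mu_h$, and the last line uses the right inequality of \eqref{eq:saddle}. Minimizing over $\nu$ gives
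\begin{equation}\label{eq:step}
\Phi_h\ge\Phi_{h-1}-\varepsilon/H-2\eta.
\end{equation}

\paragraph{Step 3: bounding the gap.} Since $\widehat\mu\in\overline\Pi^1$, Assumption~\ref{asmp:rich}(i) and \eqref{eq:step} show that every policy $\nu$, in the class or not, satisfies
\[
V(\widehat\mu,\nu)\ge\Phi_H-\eta\ge Z_1(s_1)-\varepsilon-2(H+1)\eta.
\]
Symmetrically, the output $\widehat\nu$ of the other run satisfies $V(\mu,\widehat\nu)\le Z_1(s_1)+\varepsilon+2(H+1)\eta$ for every $\mu$. The claimed bound follows, since $\gap(\widehat\vpi)=\frac12\big(\max_\mu V(\mu,\widehat\nu)-\min_\nu V(\widehat\mu,\nu)\big)$.

\paragraph{Step 4: counting episodes.} There are $4HT$ calls to $\Est$. Apply Lemma~\ref{lm:ville} to their costs divided by $2^{J+1}$, using Lemma~\ref{lm:est} and $e^x\le1+2x$ on $[0,1]$. With probability at least $1-\delta/2$, the total is at most $16HTJ+2^{J+1}\log(2/\delta)$. Since $\sigma^2=\widetilde O(dH^4\iota)$, we have $2^J=\widetilde O(dH^6\iota/\varepsilon^2)$ and $T=\widetilde O(dH^7\iota^2/\varepsilon^2)$. This proves the theorem.\qed

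\subsubsection{Proof of Lemma~\ref{lm:eval}}

Write $\vpi_i=(\pi^{(i)},\vpi^{-n})$, and abbreviate $\gT^\pi_h=\gT_{h,n}^{(\pi,\vpi^{-n})}$ and $V^\pi=V_n^{\pi,\vpi^{-n}}$.

\paragraph{Step 1: concentration.} Fix $h$, $u\in\gF_h^n$, $f\in\gF_{h+1}^n$ and $\pi_{h+1}$. Let $y_i=r_{i,h}+f(s_{i,h+1},\pi_{h+1})\in[0,H]$, and let
\[
X_i=\big(u(s_{i,h},a_{i,h})-y_i\big)^2-\big((\gT_h^\pi f)(s_{i,h},a_{i,h})-y_i\big)^2.
\]
Then $|X_i|\le H^2$, $\E_iX_i=\E^{\vpi_i}[(u-\gT_h^\pi f)^2]$ and $\E_iX_i^2\le4H^2\E_iX_i$. It follows that $\log\E_i[e^{-X_i/(8H^2)}]\le-\E_iX_i/(16H^2)$. Apply Lemma~\ref{lm:ville} and a union bound over at most $H\kappa^2$ choices. With probability at least $1-8^{-J}$, for all choices and all $t$,
\begin{equation}\label{eq:conc}
\sum_{i<t}X_i\ge\frac12\sum_{i<t}\E^{\vpi_i}\big[(u-\gT_h^\pi f)^2\big]-8H^2\iota_0.
\end{equation}
Put $\beta=8H^3\iota_0$. By Assumption~\ref{asmp:complete}, the true Q-function $Q^\pi$ lies in $\gF^n$, and $\gT_h^\pi f_{h+1}$ is a candidate in the minimum in \eqref{eq:loss}. Thus \eqref{eq:conc} gives, for all $f\in\gF^n$ and $\pi\in\Pi^n$,
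\begin{equation}\label{eq:lossbounds}
\gL_t(Q^\pi,\pi)\le\beta,\qquad\gL_t(f,\pi)\ge\frac12\sum_h\sum_{i<t}\E^{\vpi_i}\big[(f_h-\gT_h^\pi f_{h+1})^2\big]-\beta.
\end{equation}
The first bound implies $D_t(\pi)-\beta/\alpha\le V^\pi\le U_t(\pi)+\beta/\alpha$. Since $U_t-D_t\le W_t$, we obtain
\begin{equation}\label{eq:sandwich}
-\beta/\alpha\le U_t(\pi)-V^\pi\le W_t+\beta/\alpha.
\end{equation}

\paragraph{Step 2: bounding the widths.} Let $\pi=\pi^{(t)}$, and let $f$ attain either $U_t(\pi)$ or $D_t(\pi)$. Put $g_h=f_h-\gT_h^\pi f_{h+1}$, and let $\rho_{t,h}$ be the corresponding ratio in \eqref{eq:sec}. Telescoping gives $f_1(s_1,\pi_1)-V^\pi=\sum_h\E^{\vpi_t}[g_h]$. By the AM--GM inequality,
\[
\big|\E^{\vpi_t}[g_h]\big|\le\frac1{2\alpha}\Big(H^2+\sum_{i<t}\E^{\vpi_i}[g_h^2]\Big)+\frac\alpha2\rho_{t,h}.
\]
Together with \eqref{eq:lossbounds}, this yields
\[
\big|f_1(s_1,\pi_1)-V^\pi\big|-\frac{\gL_t(f,\pi)}\alpha\le\frac{H^3/2+\beta}\alpha+\frac\alpha2\sum_h\rho_{t,h}.
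\]
The width $W_t$ is at most the sum of the left sides for the two choices of $f$. Averaging over $t$ and applying Assumption~\ref{asmp:sec} to each of the two sequences gives
\[
W_\tau\le\frac{H^3+2\beta}\alpha+\frac{\alpha Hd\log(eM)}M.
\]
By \eqref{eq:sandwich} and the choice of $\alpha$, the error of $U_\tau$ is at most
\[
\frac{25H^3\iota_0}\alpha+\frac{\alpha Hd\log(eM)}M=10H^2\sqrt{\frac{d\iota_0\log(eM)}M}\le\frac\sigma{\sqrt M}.
\]
Clipping to $[0,H]$ does not increase the error.\qed

\subsubsection{Proof of Lemma~\ref{lm:est}}

At level $l$, the output \eqref{eq:est} has magnitude at most $3\sigma2^{l/2}$ and costs at most $2^{l+1}$ episodes. Since this level has probability $2^{-l}$, every claim except the first follows.

Without clipping, the mean of $\widehat u(\pi)$ would telescope to $\E[U^{(J)}(\pi)]$. By Lemma~\ref{lm:eval}, this is within $\sigma2^{-J/2}+H8^{-J}$ of the true value. The conclusion of Lemma~\ref{lm:eval} also holds for $U^{(0)}=0$, because $\sigma\ge H$. Hence $|U^{(l)}-U^{(l-1)}|\le(1+\sqrt2)\sigma2^{-l/2}$, and clipping has no effect, except with probability $2\cdot8^{-J}$. Otherwise clipping changes the difference by at most $H$. The total bias is at most $\sigma2^{-J/2}+(2J+1)H8^{-J}\le2\sigma2^{-J/2}$.\qed

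\subsubsection{Proof of Lemma~\ref{lm:regret}}

Let $\widehat u_t$ be the vector that the learner uses in round $t$, let $\bar u_t=\E_t\widehat u_t$, and let $v=9J\sigma^2$. Averaging Lemma~\ref{lm:est} over the sampled policies gives $\|\bar u_t-u_t\|_\infty\le2\sigma2^{-J/2}$ and
\begin{equation}\label{eq:mgf}
\E_t\big[e^{\pm\gamma\widehat u_t(x)}\big]\le1\pm\gamma\bar u_t(x)+\gamma^2v.
\end{equation}
The learner has at most $\kappa^H$ pure strategies. Put $\Gamma=\log(16H\kappa^H/\delta)$. By Lemma~\ref{lm:ville} and a union bound, with probability at least $1-\delta/(16H)$, all $x$ satisfy
\[
\gamma\sum_t\bar u_t(x)\le\gamma\sum_t\widehat u_t(x)+\gamma^2vT+\Gamma.
\]
Next, let $Y_t=\log\sum_xp_t(x)e^{\gamma\widehat u_t(x)}$. The update rule gives $\gamma\sum_t\widehat u_t(x)\le\sum_tY_t+\log\kappa^H$ for all $x$. By \eqref{eq:mgf}, $\log\E_t[e^{Y_t}]\le\gamma\langle p_t,\bar u_t\rangle+\gamma^2v$. A second use of Lemma~\ref{lm:ville} shows that, with probability at least $1-\delta/(16H)$, all $x$ satisfy
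\[
\gamma\sum_t\widehat u_t(x)\le\gamma\sum_t\langle p_t,\bar u_t\rangle+\gamma^2vT+\Gamma.
\]
Add the two displays and replace $\bar u_t$ by $u_t$. Since $T\ge2^J\Gamma$, the average regret is at most
\[
2\gamma v+\frac{2\Gamma}{\gamma T}+4\sigma2^{-J/2}\le(6J+10)\sigma2^{-J/2}\le16J\sigma2^{-J/2},
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:gs}}\label{app:gs}

The claims about transitions, rewards, actions, $H$, $N$ and $|\gS|$ are immediate from Section~\ref{sec:construction}. We define the classes, state five lemmas and deduce the theorem. The proofs of the lemmas follow.

\paragraph{Step 1: the policy classes.} All policies are deterministic. At a step where a player has no role, its only policy plays $0$.

In family (a), let $K=\lceil1/\eta\rceil$. A policy in $\Pi_h^n$ is given by a set of at most $K$ addresses, and plays $1$ exactly when the current address lies in that set.

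In family (b), let $K=\lceil2\eta^{-2}\log(5|\gS|)\rceil$. We attach a set $\gW^n$ of functions to the step at which player $n$ acts. Let $v$ denote the current address. For a writer, $\gW^n$ consists of the constant $\frac12$ and the functions $\frac12-\frac12\ind{v=v_0,\,a=a_0}$. For the $k$-th voter of a level, let $z$ be the key of that level and $u\in\{0,1\}^{k-1}$ the partial record. Then $\gW^n$ consists of the constant $\frac12$ and the functions
\begin{equation}\label{eq:voter}
f(s,a)=\frac12+\frac12\ind{v=v_0}\cdot
\begin{cases}
c\,\ind{(u,a)=w_{\le k}},&z=\zero,\\
-c'\,\ind{a\ne z_k},&z=w,\\
-\ind{a=z_k},&z\notin\{\zero,w\}.
\end{cases}
\end{equation}
Here $v_0$ ranges over the addresses of the level, $w$ over nonzero strings, and $a_0,c,c'$ over bits with $c'\le c$. At this step, $\Pi_h^n$ consists of the greedy policies of all averages of $K$ elements of $\gW^n$, repetitions allowed, with ties broken in favor of $0$.

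In both families, $\log|\Pi_h^n|=O(KmL)$. Moreover, an action depends only on the current address, the current key and the partial record. The outcome of an ascent session under $\vpi\in\Pi$ is therefore determined by its address and key. We write $\hat y^{\vpi}(v,z)$ for its proposal.

\paragraph{Step 2: the value classes.} An \emph{extended game} uses one table $R$ in the descent and a possibly different table $R'$ in the ascent. Let $\gF_h^n$ be the set of all functions $Q_{h,n}^{\vpi}$, over all $\vpi\in\Pi$ and all extended games.

Each level of each table is used by the transition of exactly one step. So extended games can be spliced at any step, and the same is true of policies in $\Pi$. Let $f\in\gF_{h+1}^n$ be the Q-function of $\vpi'$ in an extended game. It does not depend on player $n$'s policy at step $h+1$, or on anything at step $h$. Thus $\gT_{h,n}^{\vpi}f$ is the Q-function obtained by taking that policy and the step-$h$ policies from $\vpi$, and the step-$h$ transition from the true game. This proves Assumption~\ref{asmp:complete}.

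Given $\vpi\in\Pi$ and an extended game, define the \emph{live path} by letting $v_1^\star$ be the root and
\[
v_{j+1}^\star=\begin{cases}(v_j^\star,R'(v_j^\star)),&\text{if }\hat y^{\vpi}(v_j^\star,\zero)=R'(v_j^\star),\\(v_j^\star,\zero),&\text{otherwise.}\end{cases}
\]

\begin{lm}\label{lm:live}
Start an extended game from any state and actions, and follow $\vpi\in\Pi$ afterward.
\begin{enumerate}
\item[(i)] The payoffs depend on $R$ and $R'$ only through their values at $v_1^\star,\dots,v_m^\star$.
\item[(ii)] A verdict issued at level $j$ is paid only if $v_j=v_j^\star$. In that case, whether it is paid is determined by $\vpi$ and $R'$ alone.
\end{enumerate}
\end{lm}

Given $\vpi$, the $2m$ secrets in (i) determine the live path recursively, and hence every Q-function. Therefore $|\gF_h^n|\le|\Pi|\,2^{2mL}$ and $\log\kappa\le\poly(m,1/\eta)$. The next two lemmas complete the verification of the assumptions.

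\begin{lm}\label{lm:fam-a}
Family (a) satisfies Assumption~\ref{asmp:sec} with $d\le\poly(m,1/\eta)$, and Assumption~\ref{asmp:rich}.
\end{lm}

\begin{lm}\label{lm:fam-b}
Family (b) satisfies Assumption~\ref{asmp:sec} with $d=10$, Assumption~\ref{asmp:rich}, and the greedy property in Theorem~\ref{thm:gs}(b).
\end{lm}

\paragraph{Step 3: the lower bound.} Let $\gE$ be the event that, in a given episode, one of the two sessions at the root proposes the secret of the root.

\begin{lm}\label{lm:force}
In every game of either family, every joint policy satisfies $\gap(\vpi)\ge\big(1-\PP^{\vpi}(\gE)\big)/(2N)$.
\end{lm}

\begin{lm}\label{lm:hard}
Let the secrets be independent and uniform over nonzero strings. For any learner that plays fewer than $2^{m-1}$ episodes, the probability that $\gE$ occurs in some episode is at most $1/30$.
\end{lm}

Draw the secrets as in Lemma~\ref{lm:hard}, run the learner, and then play one further episode with its output. This uses at most $2^{m-2}+1<2^{m-1}$ episodes. If the output is a $\frac1{4N}$-CCE, then Lemma~\ref{lm:force} shows that $\gE$ occurs in the last episode with conditional probability at least $1/2$. By Lemma~\ref{lm:hard}, the learner succeeds with probability at most $1/15$ on average over the games, and hence on at least one game.\qed

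\subsubsection{Proof of Lemma~\ref{lm:live}}

\paragraph{Step 1: a property of the policies.} We first show that, for every address $v$ and every $z\ne\zero$,
\begin{equation}\label{eq:monotone}
\hat y^{\vpi}(v,z)=z\quad\Longrightarrow\quad\hat y^{\vpi}(v,\zero)=z.
\end{equation}
In family (a), actions do not depend on the current key, so this is immediate.

In family (b), consider voter $k$ and a function $f\in\gW^n$. Let $\Delta_1$ be the difference $f(s,z_k)-f(s,1-z_k)$ at a state with address $v$ and key $z$. Let $\Delta_0$ be the same difference at a state with address $v$, key $\zero$ and partial record $z_{<k}$. If $f$ is constant or $v\ne v_0$, both vanish. Otherwise, \eqref{eq:voter} gives $\Delta_0=c/2\ge c'/2=\Delta_1$ when $z=w$, and $\Delta_0\ge-1/2=\Delta_1$ when $z\ne w$.

So $\Delta_0\ge\Delta_1$, and this is preserved by averaging. Ties are broken in the same way at both states. Hence a greedy policy that plays $z_k$ at the first state also plays $z_k$ at the second. Induction on $k$ proves \eqref{eq:monotone}.

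\paragraph{Step 2: leaving the live path erases the verdict.} Consider the addresses at which the play performs an ascent update. If all of them are on the live path, no other secret is read. Otherwise, let $i$ be the largest level with $v_i=v_i^\star$. Then $v_{i+1}\ne v_{i+1}^\star$, and the ascent session of level $i$ is played entirely by $\vpi$. Put $w=R'(v_i^\star)$. There are three cases.
\begin{itemize}
\item If $z_i=\zero$, the live path continues with $w$. Hence $\hat y^{\vpi}(v_i^\star,\zero)=w$, and (R3) applies.
\item If $z_i=w$, the live path continues with $\zero$. By \eqref{eq:monotone}, $\hat y^{\vpi}(v_i^\star,w)\ne w$, and (R2) applies.
\item If $z_i\notin\{\zero,w\}$, then (R2) applies.
\end{itemize}
In each case the incoming verdict is overwritten. The same is true when the exception at the root of family (a) applies.

The records and keys of levels up to $i$ were either part of the starting state or generated using secrets on the live path. The state after the update at level $i$ is determined by these, by $\vpi$ and by $w$. All later updates are on the live path. This proves (i) and the first claim of (ii).

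Finally, suppose that a verdict is issued at $v_j^\star$. At each level $i<j$, the key is that of the live path, and the proposal is determined by $\vpi$. These and $R'$ determine which rule applies, and hence whether a verdict other than $\bot$ is kept.\qed

\subsubsection{Proof of Lemma~\ref{lm:fam-a}}

\paragraph{Step 1: single-agent complexity.} Fix a game, a step $h$ and an opponent policy in the class. A nonzero key at $v$ equals $R(v)$, and requires the opponent to announce a nonzero string there. It does so at no more than $KL$ addresses per level. Hence at most $1+mKL$ key sequences of any given length are reachable. Given the address, the opponent's string is fixed, so a record at a given step takes at most $L+1$ values.

Let $\xi$ consist of the key sequence, the partial record, the verdict and the player's action. There are four verdicts and two actions, so $\xi$ takes at most $8(1+mKL)(L+1)$ reachable values. A state-action pair consists of $\xi$ and the stored records $x_j$.

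Let $f\in\gF_h^n$, and consider the play that defines it. Actions do not depend on stored records. Whether an update overwrites the verdict depends only on keys, secrets, ascent proposals and whether $b=\bot$. So $\xi$ determines which update, if any, is the last to overwrite the verdict, and that update reads at most one stored record. Thus, on reachable pairs, $f$ is a linear combination of the functions $\ind{\xi=\xi_0}$ and $\ind{\xi=\xi_0,\,x_j=x}$. There are at most
\[
D=8(1+mKL)(L+1)\big(1+m(L+1)\big)
\]
of these, and they do not depend on $f$. Lemma~\ref{lm:dimension} now applies.

\paragraph{Step 2: best responses.} An opponent in $\overline\Pi^{-n}$ announces independent bits, with probabilities that depend only on the step and the address. Let $\theta(v)$ be the probability that it announces $R(v)$ in the ascent session at $v$. Define weights by $\omega(\mathrm{root})=1$,
\[
\omega\big(v,R(v)\big)=\omega(v)\theta(v),\qquad\omega(v,\zero)=\omega(v)\big(1-\theta(v)\big),
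\]
and $\omega=0$ elsewhere. The weights at each level sum to one. So the set $\mathcal U=\{v:\omega(v)\ge\eta\}$ has at most $K$ addresses per level, and it is closed under taking prefixes. The policy that announces $R(v)$ in both sessions at each $v\in\mathcal U$, and $\zero$ elsewhere, therefore belongs to $\Pi^n$.

We use the following fact:
\begin{equation}\label{eq:safe}
\text{a verdict issued at $v$ pays $1$ to a player who announces $R(v)$ in both sessions at $v$.}
\end{equation}
Indeed, in play from $s_1$, the function $\blame$ is applied only to a record whose proposal differs from $R(v)$. That record must contain a disagreement, and the other player is wrong there.

Hence the player receives $0$ only if a verdict issued outside $\mathcal U$ is paid. Condition on the descent, and let $v_j$ be its first address outside $\mathcal U$, if there is one. Such a verdict must be kept at every level $i<j$. This requires the opponent to announce $R(v_i)$ in the ascent if $z_i\ne\zero$, and to fail to do so if $z_i=\zero$. These events have joint probability $\omega(v_j)<\eta$. The policy thus earns at least $1-\eta$, and no policy earns more than $1$.

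\paragraph{Step 3: an equilibrium.} Let $w$ be the secret of the root. Let both players announce $w_k$ at position $k$ of the last session, and $0$ at all other steps. This profile is in $\Pi$. Because of the exception at the root, both players receive the maximum payoff $1$ from any state before that session. The same holds from any state within it at which they have agreed on a prefix of $w$.

Consider the remaining states. After a disagreement, and at the payment step, actions have no effect. If the players have agreed on a string that is not a prefix of $w$, the proposal cannot be $w$. For $z_1=\zero$, the payoffs then do not depend on the remaining actions. For $z_1\ne\zero$, a player receives $0$ whether it follows the profile or causes a disagreement by deviating. So Assumption~\ref{asmp:rich}(ii) holds with no error.\qed

\subsubsection{Proof of Lemma~\ref{lm:fam-b}}

\paragraph{Step 1: single-agent complexity.} Against a deterministic opponent profile, the policies in $\Pi^n$ generate at most two trajectories. Lemma~\ref{lm:dimension} with $D=2$ gives $d=4\log(4e)\le10$.

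\paragraph{Step 2: the Q-functions at a player's own step.} We show that $\gF_h^n\subseteq\gW^n$ at the step $h$ where player $n$ acts. Let $j$ be its level and $k$ its position. Its payoff is $1/2$ unless a verdict issued at level $j$ is paid. By Lemma~\ref{lm:live}(ii), either such verdicts are never paid, in which case the Q-function is constant, or they are paid exactly at the address $v_0=v_j^\star$. Assume the latter, and put $w=R'(v_0)$.

A writer can lose only if $v=v_0$ and $a\ne w_k$. Whether it then loses is determined by the play at levels $j$ and deeper, which depends on the state only through the address. Its Q-function therefore lies in $\gW^n$.

For a voter at address $v_0$, let $c$ indicate that the later voters complete $w_{\le k}$ to $w$ when the key is $\zero$. Let $c'$ indicate that every later voter $k'$ announces $w_{k'}$ when the key is $w$. This does not depend on the partial record, by \eqref{eq:voter}. The argument for \eqref{eq:monotone}, applied to the later voters, gives $c'\le c$. The three cases of \eqref{eq:voter} are now the voter's payoffs from $B_j$, from $A_j$ with $z=w$, and from $A_j$ with $z\ne w$.

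\paragraph{Step 3: greedy policies and best responses.} At a step where the player's action is ignored, every policy is greedy. At its own step, let $f\in\mathrm{conv}(\gF_h^n)\subseteq\mathrm{conv}(\gW^n)$, and draw $K$ independent elements of $\gW^n$ with mean $f$. By Hoeffding's inequality, their average is uniformly within $\eta/2$ of $f$, except with probability $4|\gS|e^{-K\eta^2/2}<1$. The greedy policy of such an average lies in $\Pi_h^n$ and loses at most $\eta$ at every state.

Against a step-wise mixture, the Q-function at the player's own step lies in $\mathrm{conv}(\gF_h^n)$. Since the player acts only once, Assumption~\ref{asmp:rich}(i) follows.

\paragraph{Step 4: an equilibrium.} We choose policies backward in time. A voter uses the greedy policy of its Q-function, which is in the class by Step 2. The voters' policies determine the live path. Writer $k$ of level $j$ then announces $R(v_j^\star)_k$ at $v_j^\star$, and $0$ elsewhere. This policy is greedy for an element of $\gW^n$. It earns $1/2$ at every state of that step, which is the largest payoff of a writer. Every player's only decision is optimal at every state, so Assumption~\ref{asmp:rich}(ii) holds with no error.\qed

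\subsubsection{Proof of Lemma~\ref{lm:force}}

For each player, consider the \emph{truthful} deviation, which announces $R(v)_k$ at position $k$ of any session at address $v$. It is a Markov policy that does not depend on $\vpi$. Fix a deterministic profile in the support of $\vpi$.

We claim that the truthful deviation never lowers a player's payoff, and raises it by at least $1/2$ if that payoff is $0$. In family (a), it earns $1$ by \eqref{eq:safe}. In family (b), the history before the player's decision is unaffected. If its original action was truthful, nothing changes. A truthful player never receives $0$, because in play from $s_1$ every nonzero key equals its secret. An untruthful player never receives $1$. This proves the claim.

If $\gE$ fails under the fixed profile, then (R4) applies at the root, and the final verdict is not $\bot$. Every verdict issued in play from $s_1$ pays $0$ to some player. In family (a), this holds by the definition of $\blame$. In family (b), a zero key means that some writer was wrong, and (R2) means that some voter was wrong. The gains from the $N$ truthful deviations therefore sum to at least $\frac12\ind{\gE\text{ fails}}$. Averaging over the profile and dividing by $N$ proves the lemma.\qed

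\subsubsection{Proof of Lemma~\ref{lm:hard}}

We maintain a set $O$ of \emph{disclosed} addresses, initially empty. Whenever (R4) is applied at $v$ with $b=\bot$, we add $v$ to $O$ and give $R(v)$ to the learner. A \emph{guess} is a comparison of a proposal with $R(v)$ for some $v\notin O$. It is \emph{lucky} if the two are equal.

\paragraph{Step 1: lucky guesses are unlikely.} Before the first lucky guess, every visit to an address $v\notin O$ produces the key $\zero$ and leads to (R4). That rule either ignores $R(v)$ or discloses it. So the learner's view is determined by its own randomness, the disclosed secrets and the failure of all guesses. Given this view, the undisclosed secrets are independent, and each is uniform over the nonzero strings not yet tried for it.

There are at most $2m\cdot2^{m-1}\le2^{2m-1}$ guesses. Since $L=2m+4$, the probability that some guess is lucky is at most
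\[
\frac{2^{2m-1}}{2^{2m+4}-1-2^{2m-1}}\le\frac1{30}.
\]

\paragraph{Step 2: disclosing the root takes exponentially many episodes.} Suppose that no guess is lucky. For an address $v$, let $\mathcal D(v)$ consist of $v$ and all addresses that begin with $(v,\zero)$. We claim that once an address $v$ of level $j$ is disclosed,
\begin{equation}\label{eq:count}
|O\cap\mathcal D(v)|\ge2^{m-j}.
\end{equation}
We use downward induction on $j$. The case $j=m$ is trivial. Otherwise, consider the episode in which $v=v_j$ is disclosed, so that $z_j=\zero$ and $b=\bot$ on arrival at level $j$ in the ascent.

An update below the root leaves the verdict at $\bot$ only if (R1) applies, and it never restores $\bot$. Hence $z_i=R(v_i)\ne\zero$ for all $i>j$. Since no guess was lucky, $v_{j+1},\dots,v_m$ had already been disclosed. The sets $\mathcal D(v_{j+1}),\dots,\mathcal D(v_m)$ lie in $\mathcal D(v)\setminus\{v\}$. They are pairwise disjoint, because for $i'>i>j$ every address in $\mathcal D(v_{i'})$ begins with $(v_i,z_i)$, where $z_i\ne\zero$. By induction,
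\[
|O\cap\mathcal D(v)|\ge1+\sum_{i=j+1}^m2^{m-i}=2^{m-j},
\]
which proves \eqref{eq:count}.

A disclosure makes the verdict different from $\bot$, so each episode discloses at most one address. By \eqref{eq:count}, the root is not disclosed in fewer than $2^{m-1}$ episodes. Any occurrence of $\gE$ in those episodes would thus be a lucky guess, and Step 1 completes the proof.\qed

\end{document}
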